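# Exact Rates of Information Contraction along Cascades and Trees of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that survives several noisy steps is usually bounded by multiplying one-step contraction coefficients. This generally gives the wrong exponent, and we determine the right one. For $(\varepsilon,\delta)$-locally differentially private mechanisms, we exhibit a single mechanism whose $n$-fold cascade is the least contractive for every $n$ and every $f$-divergence. Relative entropy then contracts at the rate $\max\{\theta^2,\delta\}$, where $\theta$ is the worst-case coefficient for total variation. The same law governs every Markov chain with a stationary distribution: the rate is the larger of the squared spectral radius on mean-zero functions and the essential spectral radius. These rates also give sharp thresholds on trees. We find the exact threshold for broadcasting through arbitrary private mechanisms on any tree, and the robust reconstruction threshold of any Markov kernel on a regular tree.

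## I. Introduction

Private data is seldom processed only once. A record may be randomized by its owner, randomized again by a relay, and then passed to several recipients who do the same. Local differential privacy (LDP, Definition 1) restricts each step, and one would like to know how much information reaches the end.

Strong data-processing inequalities (SDPIs) are the usual tool for such questions. Put
$$\tau=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad \theta=\delta+(1-\delta)\tau,\qquad \eta=\delta+(1-\delta)\tau^2 .$$
It follows from [1], [2] that an $(\varepsilon,\delta)$-LDP mechanism contracts total variation by $\theta$ and Kullback–Leibler (KL) divergence by $\eta$, and that both factors are optimal. A cascade of $n$ mechanisms therefore contracts KL divergence by $\eta^n$. Information percolation [3], [4] likewise shows that no information crosses a $d$-ary tree when $d\eta<1$. Recently, Nuradha, George and Hirche [5] extended the non-linear SDPI for hockey-stick divergences of [6] to $\delta>0$, and proposed applying it to sequential composition (see also [7]).

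The same question arises for any Markov chain. For finite reversible chains, the KL contraction rate toward equilibrium is the squared modulus of the second eigenvalue [8]; see [9], [10] for extensions. Successive powers of a kernel can nevertheless contract very differently [11]. On a general state space, comparison with total variation determines the exponent only within a factor of two. Bounds on the corresponding exponent for relay lines appear in [12].

This work gives exact answers. In Section III, we identify the extremal cascade of private mechanisms (Theorem 1). Its rate is
$$r=\max\{\theta^2,\delta\},$$
which is strictly below $\eta$ whenever $\varepsilon>0$ and $0<\delta<1$. In Section IV, we prove that every family of channels obeys such a law (Theorem 2). For a Markov kernel, we identify the two terms with the squared spectral radius and the essential spectral radius (Theorem 3). In Section V, we show that the threshold for private broadcasting on a tree $\mathbb T$ is $r\operatorname{br}(\mathbb T)=1$, where $\operatorname{br}$ is the branching number (Theorem 4). The boundary cases $\varepsilon=0$ and $\delta=0$ are the percolation threshold of Lyons [13] and the Ising threshold of Evans, Kenyon, Peres and Schulman [14]. Finally, we extend the robust reconstruction theorem of Janson and Mossel [15] from finite alphabets to general state spaces, where its threshold changes (Theorem 5).

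## II. Preliminaries and Notation

All alphabets are standard Borel spaces, and logarithms are natural. For a channel $W$, we write $W(P)$ and $W_x$ for the output laws on input law $P$ and on input $x$. The channel $W\circ V$ applies $V$ first.

For convex $f$ with $f(1)=0$ and $P\ll Q$, let $D_f(P\|Q)=\mathbb E_Q f(dP/dQ)$, and define
$$\eta_f(W)=\sup_{0<D_f(P\|Q)<\infty}\frac{D_f(W(P)\|W(Q))}{D_f(P\|Q)} .$$
The choice $f(x)=x\log x$ gives $D_{\rm KL}$ and $\eta_{\rm KL}$. The $\chi^2$ and squared Hellinger divergences have the same coefficient $\eta_{\rm KL}$ [16], [4].

For $\gamma\ge1$, the hockey-stick divergence is $E_\gamma(P\|Q)=\sup_S[P(S)-\gamma Q(S)]$, and $E_1$ is total variation. Its contraction coefficient is [17]
$$\eta_\gamma(W)=\sup_{x,x'}E_\gamma(W_x\|W_{x'})=\sup_{P,Q}E_\gamma(W(P)\|W(Q)).$$
It is non-increasing in $\gamma$. All these coefficients are submultiplicative under composition.

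**Definition 1 (Local Differential Privacy).** Let $0\le\varepsilon<\infty$ and $0\le\delta\le1$. A channel $A$ is $(\varepsilon,\delta)$-LDP if $\eta_{e^\varepsilon}(A)\le\delta$.

The binary symmetric channel (BSC) with bias $b\in[0,1]$ multiplies an input in $\{\pm1\}$ by an independent sign of mean $b$. It has $\eta_{\rm KL}=b^2$ [18], and its coefficient $\eta_{1+s}$ equals
$$h_b(s)=\Big(b-s\,\frac{1-b}{2}\Big)_+,\qquad s\ge0 .$$

### A. Previous results

**Proposition 1 (Non-Linear SDPI, [19], [6]).** Let $s\ge0$, $t>0$ and $E_{1+s}(P\|Q)\le t$. Then
$$E_{1+s}(W(P)\|W(Q))\le t\,\eta_{1+s/t}(W).$$

*Proof.* The left side vanishes if $E_{1+s}(P\|Q)=0$, and the right side is non-decreasing in $t$. So we may assume $t=E_{1+s}(P\|Q)$. The Jordan decomposition gives probability measures $P',Q'$ with $P-(1+s)Q=t[P'-(1+s/t)Q']$. Apply $W$ to both sides. ∎

By [5, Proposition 2], every $(\varepsilon,\delta)$-LDP mechanism satisfies
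$$\eta_{1+s}(A)\le t(s):=\delta+(1-\delta)h_\tau(s). \tag{II.1}$$
We also use the representation [20]
$$D_{\rm KL}(P\|Q)=\int_0^\infty\Big(\frac{E_{1+s}(P\|Q)}{1+s}+\frac{E_{1+s}(Q\|P)}{(1+s)^2}\Big)ds . \tag{II.2}$$

Blackwell's theorem [21] says that $(P,Q)$ is the image of $(P',Q')$ under some channel if $E_\gamma(P\|Q)\le E_\gamma(P'\|Q')$ and $E_\gamma(Q\|P)\le E_\gamma(Q'\|P')$ for all $\gamma\ge1$. Ordentlich and Polyanskiy [2] showed that, for a countable input alphabet, $\eta_f(W)$ is the supremum of $\eta_f$ over the restrictions of $W$ to two inputs.

Finally, let $p,q$ be densities of $W_x,W_{x'}$. Then
$$\eta_{\rm KL}(W)\ge\frac12\int\frac{(p-q)^2}{p+q}\ge\max\Big\{E_1(W_x\|W_{x'})^2,\ \frac{E_2(W_x\|W_{x'})}{6}\Big\}. \tag{II.3}$$
The first inequality comes from perturbing the uniform law on $\{x,x'\}$. The second follows from Cauchy–Schwarz, and from $p-q\ge(p+q)/3$ on $\{p>2q\}$.

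## III. Cascades of Private Mechanisms

In this section, we find the least contractive cascade of $(\varepsilon,\delta)$-LDP mechanisms. The method is to follow the whole curve $\gamma\mapsto\eta_\gamma$ backward from the output. We encode the curve by a mixture of BSCs, as in density evolution [22].

**Definition 2.** A *bias* is a random variable $B$ with finitely many values in $[0,1]$. The channel $\mathrm{BSC}_B$ draws $B$, applies the BSC with that bias, and also outputs $B$. We write $W\preceq B$ if $\eta_{1+s}(W)\le\mathbb E\,h_B(s)$ for all $s\ge0$.

**Lemma 1.** If $W\preceq B$, then the restriction of $W$ to any two inputs is a post-processing of $\mathrm{BSC}_B$, and $\eta_f(W)\le\eta_f(\mathrm{BSC}_B)$ for every $f$. Moreover, $\eta_{\rm KL}(\mathrm{BSC}_B)=\mathbb E B^2$.

*Proof.* The first claim is Blackwell's theorem. With [2], it gives the second claim for finite input alphabets.

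For general $P\ll Q$, take refining finite partitions that generate $dP/dQ$. Let $P_k$ be obtained by averaging $dP/dQ$ over the cells $C_i$ of the $k$th partition. The finite-input channel $i\mapsto W(Q(\cdot|C_i))$ is also $\preceq B$. Hence
$$D_f(W(P_k)\|W(Q))\le\eta_f(\mathrm{BSC}_B)\,D_f(P\|Q).$$
Since $P_k\to P$ in total variation, lower semicontinuity gives the claim.

Conditioning on $B$ gives $\eta_{\rm KL}(\mathrm{BSC}_B)\le\mathbb EB^2$, and the first inequality in (II.3) gives equality. ∎

**Lemma 2 (Series Rule).** Let $W\preceq B$ and let $A$ be $(\varepsilon,\delta)$-LDP. Then $W\circ A\preceq B'$, where, given $B=b$:

- if $\theta b\le\tau$, then $B'=\theta b$;
- if $\theta b>\tau$, then $B'=\tau$ with probability $b(1-\delta)$, and otherwise $B'=\hat b:=b\delta/(1-b+b\delta)$.

*Proof.* Proposition 1 and (II.1) give
$$\eta_{1+s}(W\circ A)\le\mathbb E\,(g_B(s))_+,\qquad g_b(s)=b\,t(s)-s\,\frac{1-b}2 .$$
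The function $g_b$ is non-increasing. Let $s_0=2\tau/(1-\tau)$, the first zero of $h_\tau$. Since $(1-\delta)(1-\tau)=1-\theta$, we have
$$g_b(s)=\theta b-s\,\frac{1-\theta b}{2}\qquad\text{for } s\le s_0 .$$

If $\theta b\le\tau$, then $g_b(s_0)\le0$, so $(g_b)_+=h_{\theta b}$. If $\theta b>\tau$, then $g_b(s_0)=b\delta-s_0(1-b)/2$ is positive. Therefore
$$\begin{aligned}(g_b(s))_+&=b(1-\delta)h_\tau(s)+\Big(b\delta-s\,\frac{1-b}2\Big)_+\\&=b(1-\delta)h_\tau(s)+(1-b+b\delta)\,h_{\hat b}(s).\qquad ∎\end{aligned}$$

Define a mechanism $M$ on $\{\pm1\}\times\{0,1,\dots,\infty\}$ as follows. With probability $\delta$, it maps $(z,k)$ to $(z,k+1)$. Otherwise it passes $z$ through the BSC with bias $\tau$ and resets the counter to $0$. This is the leaky randomized response of [1] with a counter attached, and it is $(\varepsilon,\delta)$-LDP.

**Theorem 1 (Optimal Cascade).** Let $W=A_n\circ\cdots\circ A_1$, where the $A_i$ are $(\varepsilon,\delta)$-LDP mechanisms between arbitrary alphabets. The restriction of $W$ to any two inputs is a post-processing of the restriction of $M^n$ to $(\pm1,\infty)$. For every $f$, we have $\eta_f(W)\le\eta_f(M^n)$. In particular, the largest possible value of $\eta_{\rm KL}(W)$ is
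$$\eta_{\rm KL}(M^n)=\delta^n+(1-\delta)\,\tau^2\sum_{k=0}^{n-1}\delta^k\,\theta^{2(n-1-k)}. \tag{III.1}$$

*Proof.* The identity channel is $\preceq1$. Apply Lemma 2 with $A_n,A_{n-1},\dots,A_1$ in turn. The value $1$ stays at $1$ with probability $\delta$ and otherwise moves to $\tau$. A value $b\le\tau$ moves to $\theta b$. Thus $W\preceq B$, where
$$B=\begin{cases}1&\text{with probability }\delta^n,\\ \tau\theta^{n-1-k}&\text{with probability }(1-\delta)\delta^k,\quad 0\le k<n.\end{cases}$$

Now run $M$ for $n$ steps from $(z,\infty)$. The final counter is independent of $z$. It equals $\infty$ with probability $\delta^n$, and then the sign is $z$. It equals $k<n$ with probability $(1-\delta)\delta^k$. In that case the last $k$ steps copied the sign, the preceding step had bias $\tau$, and each of the first $n-1-k$ steps had bias $\theta$.

This restriction of $M^n$ is therefore equivalent to $\mathrm{BSC}_B$. Lemma 1 gives the first claim, and also $\eta_f(W)\le\eta_f(\mathrm{BSC}_B)\le\eta_f(M^n)$. Taking $W=M^n$ shows that the last inequality is an equality. Finally, (III.1) is $\mathbb EB^2$. ∎

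**Remark 1 (Two Regimes).** The $n$th root of (III.1) tends to $r=\max\{\theta^2,\delta\}$. For $0<\delta<1$, the rate equals $\delta$ exactly when $e^\varepsilon\le1+2\sqrt\delta$. In that region $\varepsilon$ has no effect on the exponent.

For example, take $\varepsilon=\log2$ and $\delta=1/4$. The total variation coefficient gives the bound $2^{-n}$, and the optimal one-step KL coefficient gives $3^{-n}$. The exact value is $(1+n/3)\,4^{-n}$.

**Remark 2.** One can bound each $\eta_\gamma(W)$ separately by iterating [5, Theorem 1], as suggested there. Theorem 1 shows that one cascade is extremal at all $\gamma$ simultaneously. It is the counterpart, for mechanisms in series, of the optimal composition theorem [1] for mechanisms applied to the same input.

## IV. Cascades of Arbitrary Channels

In this section, we show that the two regimes of Remark 1 are the only possible ones, with no privacy assumption. We first sharpen the classical bound $\eta_{\rm KL}\le\eta_1$.

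**Proposition 2.** Every channel satisfies
$$\eta_{\rm KL}(W)\le\int_1^2\eta_\gamma(W)\,d\gamma .$$

*Proof.* Let $\Delta=E_1(P\|Q)>0$. Since $E_{1+s}(P\|Q)\le\Delta$, Proposition 1 gives
$$\begin{aligned}E_{1+s}(W(P)\|W(Q))&\le E_{1+s}(P\|Q)\,\eta_{1+s/\Delta}\\&\le\eta_2\,E_{1+s}(P\|Q)+\Delta\,(\eta_{1+s/\Delta}-\eta_2)\,\mathbf 1_{\{s\le\Delta\}}.\end{aligned}$$
The same holds with $P$ and $Q$ exchanged. Substituting in (II.2),
$$D_{\rm KL}(W(P)\|W(Q))\le\eta_2\,D_{\rm KL}(P\|Q)+2\Delta^2\int_1^2(\eta_\gamma-\eta_2)\,d\gamma .$$
Pinsker's inequality $2\Delta^2\le D_{\rm KL}(P\|Q)$ completes the proof. ∎

Let $\mathcal K$ be a nonempty family of channels from an alphabet to itself. Write $\eta^{(n)}_\gamma$ and $\eta^{(n)}_{\rm KL}$ for the suprema of the coefficients over all compositions of $n$ members of $\mathcal K$. By submultiplicativity, the limits
$$\rho_\gamma=\lim_n\big(\eta^{(n)}_\gamma\big)^{1/n},\qquad \rho_{\rm KL}=\lim_n\big(\eta^{(n)}_{\rm KL}\big)^{1/n}$$
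exist and equal the infima over $n$. Put $\rho_*=\inf_\gamma\rho_\gamma$. Equivalently, $\rho_*$ is the infimum of $\delta^{1/n}$ over all $(n,\varepsilon,\delta)$ for which every $n$-fold composition is $(\varepsilon,\delta)$-LDP.

**Theorem 2 (Contraction Rate).** For every family $\mathcal K$,
$$\rho_\gamma=\rho_*\quad\text{for all }\gamma>1,\qquad\qquad\rho_{\rm KL}=\max\{\rho_1^2,\ \rho_*\}.$$

*Proof.* By (II.3), $\rho_{\rm KL}\ge\max\{\rho_1^2,\rho_*\}$. If $\rho_1=1$, all the rates equal $1$, because $1-E_\gamma\le\gamma(1-E_1)$. So suppose $\rho_1<1$.

Fix $a\in(\rho_1,1)$ and $c>\rho_*$. There are $C,\Gamma\ge1$ such that
$$\eta_1^{(k)}\le Ca^k,\qquad\eta^{(k)}_{1+\Gamma}\le Cc^k\qquad(k\ge0).$$
Split a cascade after its first $k$ channels. At that point every hockey-stick divergence is at most $Ca^k$. Proposition 1, applied to the remaining channels, gives
$$\eta^{(n)}_{1+s}\le C^2a^kc^{n-k}\qquad\text{for }0\le k\le n\text{ and }s\ge C\Gamma a^k. \tag{IV.1}$$
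For fixed $s>0$, choose an admissible $k$ and let $n\to\infty$. This yields $\rho_{1+s}\le c$, and the first claim follows.

For the second claim, cover $[0,1]$ by $[0,C\Gamma a^n]$ and the intervals $[C\Gamma a^k,C\Gamma a^{k-1}]$ for $1\le k\le n$. Use $\eta^{(n)}_{1+s}\le Ca^n$ on the first interval and (IV.1) on the others. By Proposition 2,
$$\eta^{(n)}_{\rm KL}\le C^2\Gamma a^{2n}+\frac{C^3\Gamma}{a}\sum_{k=1}^na^{2k}c^{n-k}.$$
Hence $\rho_{\rm KL}\le\max\{a^2,c\}$. Let $a\downarrow\rho_1$ and $c\downarrow\rho_*$. ∎

When arbitrary processing is allowed between hops, the rate is given by a single-letter formula.

**Corollary 1 (Relay Lines).** Let $W:\mathcal X\to\mathcal Y$ be a channel, and let $\mathcal K$ consist of all $R\circ W$ with $R:\mathcal Y\to\mathcal X$ an arbitrary relay. Then
$$\rho_{\rm KL}=\max\{\eta_1(W)^2,\ \eta_\infty(W)\},\qquad \eta_\infty(W):=\lim_{\gamma\to\infty}\eta_\gamma(W).$$

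*Proof.* Submultiplicativity gives $\rho_1\le\eta_1$ and $\rho_*\le\eta_\infty$. Conversely, let every relay map a set $S$ to $x$ and its complement to $x'\ne x$. The cascade is then a two-state chain with total variation coefficient $|W_x(S)-W_{x'}(S)|^n$. Hence $\rho_1=\eta_1$.

For any $0<\xi<\eta_\infty$, we can choose $x\neq x'$ and $S$ with $W_x(S)\ge\eta_\infty-\xi$ and $W_{x'}(S)\le\xi$. Then $\eta_\gamma^{(n)}\ge(\eta_\infty-\xi)^n-\gamma n\xi$. Letting $\xi\to0$ gives $\rho_*=\eta_\infty$. Now apply Theorem 2. ∎

Next, let $K$ be a single Markov kernel with stationary law $\pi$. It acts on densities in $L^1(\pi)$ by an operator $U$. Let $\lambda$ be the spectral radius of $U$ on mean-zero functions. The essential spectral radius is
$$\lambda_{\rm ess}=\lim_n\Big(\inf_{F\text{ compact}}\|U^n-F\|\Big)^{1/n},$$
and $\lambda_{\rm ess}\le\lambda$.

**Theorem 3 (Spectral Formula).** After restricting $K$ to a suitable absorbing set of full $\pi$-measure,
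$$\lim_{n\to\infty}\eta_{\rm KL}(K^n)^{1/n}=\max\{\lambda^2,\ \lambda_{\rm ess}\}.$$
If $\lambda<1$, then also $\lim_n\eta_\gamma(K^n)^{1/n}=\lambda_{\rm ess}$ for every $\gamma>1$. No states are removed if the alphabet is countable and $\pi$ has full support.

*Proof.* Fix a countable algebra generating the Borel sets. Let $N$ be the set of $x$ for which $K^n(x,S)$ lies outside the interval between its essential infimum and essential supremum, for some $n\ge1$ and some $S$ in the algebra. Remove every $x$ with $K^j(x,N)>0$ for some $j\ge0$. The remaining set is absorbing and has full measure. On it,
$$\eta_\gamma(K^n)=\sup_{P,Q\ll\pi}E_\gamma(K^n(P)\|K^n(Q)). \tag{IV.2}$$
For $\gamma=1$, this is the norm of $U^n$ on real mean-zero functions, so $\rho_1=\lambda$. By Theorem 2, it remains to prove $\rho_*=\lambda_{\rm ess}$ when $\lambda<1$.

*The bound $\lambda_{\rm ess}\le\rho_*$.* This is the classical argument for quasi-compactness under Doeblin's condition; compare [23], [24]. Fix $m$ and $\gamma$, and put $\beta=\eta_\gamma(K^m)$. Then $E_\gamma(K^m_x\|\pi)\le\beta$ for all $x$.

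Write $U^m=G+H$, where $G$ is induced by the kernel $K^m_x\wedge\gamma\pi$. We have $\|G\|\le1$ and $\|H\|\le\beta$. Since $G$ maps $L^1$ boundedly into $L^\infty$, it is weakly compact on $L^1$. A product of two weakly compact operators on $L^1$ is compact [25, VI.8.13]. So every term of $(G+H)^k$ containing $G$ at least twice is compact. The remaining terms have total norm at most $\beta^k+k\beta^{k-1}$. Thus $\lambda_{\rm ess}^m\le\beta$.

*The bound $\rho_*\le\lambda_{\rm ess}$.* Fix $c\in(\lambda_{\rm ess},1)$. Choose $m$ and a compact $F$ with $\|U^m-F\|\le c^m/2$. The image of the unit ball under $F$ has a finite $(c^m/2)$-net of bounded functions. Hence there is $\Gamma\ge1$ such that every real $u\in L^1$ admits a real decomposition
$$U^mu=g+u',\qquad\|g\|_\infty\le\Gamma\|u\|_1,\qquad\|u'\|_1\le c^m\|u\|_1 .$$
Apply this repeatedly to the remainder. Since $U$ contracts $L^\infty$, we obtain
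$$U^{mk}u=g_k+u_k,\qquad\|g_k\|_\infty\le\frac{\Gamma\|u\|_1}{1-c^m},\qquad\|u_k\|_1\le c^{mk}\|u\|_1 .$$

As $\lambda<1$, there is $j$ such that $\|U^jp-1\|_1\le(1-c^m)/(3\Gamma)$ for every probability density $p$. Take $u=U^jp-1$. Then $U^{j+mk}p$ is within $L^1$-distance $c^{mk}/3$ of a function with values in $[2/3,4/3]$. Any such function is at most twice any other. By (IV.2), $\eta_2(K^{j+mk})\le c^{mk}$, so $\rho_*\le c$. ∎

**Remark 3.** On a finite space, $\lambda_{\rm ess}=0$ and the rate is $\lambda^2$, in agreement with [8]. Both terms matter in general. Consider the kernel that keeps its state with probability $\delta$ and otherwise resamples from $\pi$. Its rate is $\delta^2$ when $\pi$ has finite support with at least two points, and $\delta$ when $\pi$ has infinite support.

**Remark 4 (Quantum Channels).** Proposition 2 and Theorem 2 also hold for families of finite-dimensional quantum channels. The Jordan decomposition and Pinsker's inequality apply to states, (II.2) holds for quantum relative entropy [26], and (II.3) applies after preparing one of two states and measuring the output.

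## V. Thresholds on Trees

In this section, each vertex of an infinite, locally finite rooted tree $\mathbb T$ sends its state to its children through independent channels. Let $W_n$ be the channel from the root to all states at depth $n$. We say that information *survives* if the non-increasing sequence $\eta_{\rm KL}(W_n)$ has a positive limit. Since $\eta_1^2\le\eta_{\rm KL}\le\eta_1$, total variation gives the same notion.

Write $|v|$ for the depth of $v$. A *cutset* $\Pi$ is a finite set of non-root vertices, none an ancestor of another, that meets every infinite path from the root. The branching number is [13]
$$\operatorname{br}(\mathbb T)=\inf\Big\{\beta>0:\ \inf_\Pi\sum_{v\in\Pi}\beta^{-|v|}=0\Big\}.$$

### A. Private mechanisms

Theorem 1 does not by itself control a tree, because many weak signals can combine into a strong one. We need a quantity that is subadditive over branches and contracts by $r$ in a single step. Let
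$$\kappa(b)=b\log\frac{1+b}{1-b}=2\sum_{j\ge0}\frac{b^{2j+2}}{2j+1}$$
be the KL divergence between the two output laws of the BSC with bias $b<1$. Define
$$\sigma(B)=\mathbb P(B=1),\qquad J(B)=\mathbb E[\kappa(B);\,B<1].$$
Külske and Formentin [27] used the additivity of symmetrized KL divergence on trees. Here we apply it to the dominating channel $\mathrm{BSC}_B$, which accounts for all pairs of inputs at once.

**Lemma 3 (Parallel Rule, cf. [1], [22]).** Let $W\preceq B_1$ and $V\preceq B_2$. The channel $x\mapsto W_x\otimes V_x$ is $\preceq B$, for a bias $B$ whose law depends only on those of $B_1,B_2$, and which satisfies
$$1-\sigma(B)=(1-\sigma(B_1))(1-\sigma(B_2)),\qquad J(B)\le J(B_1)+J(B_2).$$

*Proof.* By Lemma 1, on any two inputs this channel is a post-processing of independent uses of $\mathrm{BSC}_{B_1}$ and $\mathrm{BSC}_{B_2}$ on the same sign. Condition on the biases $b_1,b_2$. The two output signs agree with probability $(1+b_1b_2)/2$, independently of the input. They are equivalent to one output of bias $(b_1+b_2)/(1+b_1b_2)$ if they agree, and of bias $|b_1-b_2|/(1-b_1b_2)$ otherwise. This defines $B$.

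We have $B=1$ exactly when $\max\{b_1,b_2\}=1$. In all other cases, additivity of KL divergence gives $\mathbb E[\kappa(B)\mid b_1,b_2]=\kappa(b_1)+\kappa(b_2)$. ∎

**Lemma 4.** Assume $0<r<1$, and let $B'$ be as in Lemma 2. There is a function $\ell$ depending only on $(\varepsilon,\delta)$, zero at $0$ and strictly increasing on $[0,1)$, such that
$$\sigma(B')=\delta\,\sigma(B),\qquad J(B')\le rJ(B)+\varepsilon\,\sigma(B)-\mathbb E[\ell(B);\,B<1].$$

*Proof.* The value $1$ stays at $1$ with probability $\delta$. Otherwise it moves to $\tau$, and $\kappa(\tau)=\tau\varepsilon\le\varepsilon$. Values below $1$ remain below $1$. It therefore suffices to examine
$$\ell(b)=r\kappa(b)-\mathbb E[\kappa(B')\mid B=b].$$

Put $b_0=\tau/\theta$. For $b\le b_0$, we have $\ell(b)=r\kappa(b)-\kappa(\theta b)$. Since $\theta^2\le r<1$, this is a nonzero power series with nonnegative coefficients and no constant term.

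For $b_0<b<1$, we necessarily have $0<\delta<1$. With $u=2b/(1-b)$, the second case of Lemma 2 gives $\ell(b)=b\,\psi(u)$, where
$$\psi(u)=r\log(1+u)-\delta\log(1+\delta u)-(1-\delta)\tau\varepsilon .$$
At $b=b_0$ we have $\hat b=\tau$, so the two expressions for $\ell$ agree. In particular $\psi\ge0$ there; if $b_0=0$, this holds because $\tau=0$. Since $r\ge\delta$,
$$\psi'(u)\ge\frac{\delta}{1+u}-\frac{\delta^2}{1+\delta u}=\frac{\delta(1-\delta)}{(1+u)(1+\delta u)}>0 .$$
Thus $\ell$ continues to increase strictly. ∎

**Theorem 4 (Private Broadcasting).** Let the edges of $\mathbb T$ carry arbitrary, possibly different, $(\varepsilon,\delta)$-LDP mechanisms between arbitrary alphabets. Let $r=\max\{\theta^2,\delta\}$.

1. If $r\operatorname{br}(\mathbb T)<1$, information does not survive.
2. If $r\operatorname{br}(\mathbb T)>1$, information survives when every edge carries $M$.
3. On the $d$-ary tree with $d\ge2$, some choice of mechanisms lets information survive if and only if $dr>1$.

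*Proof.* 1) The case $r=0$ is trivial, so assume $0<r<1$. Fix a cutset $\Pi$. For each vertex on or above $\Pi$, consider the channel from its state to the states of its descendants in $\Pi$. This channel is $\preceq1$ on $\Pi$, and $\preceq0$ if there are no such descendants. Working toward the root with Lemmas 2–4, we obtain dominating biases $B_v$ with
$$\sigma(B_v)\le\delta\sum_w\sigma(B_w),\qquad J(B_v)\le\sum_w\big(rJ(B_w)+\varepsilon\,\sigma(B_w)\big),$$
where $w$ ranges over the children of $v$. Since $\delta\le r$, the bias $B$ at the root satisfies
$$\sigma(B)\le\sum_{v\in\Pi}r^{|v|},\qquad J(B)\le\varepsilon\sum_{v\in\Pi}|v|\,r^{|v|-1}.$$

For large $n$, the channel $W_n$ factors through the states on $\Pi$. Lemma 1 and $\kappa(b)\ge2b^2$ now give
$$\eta_{\rm KL}(W_n)\le\mathbb EB^2\le\sum_{v\in\Pi}\Big(r+\frac{\varepsilon|v|}{2}\Big)r^{|v|-1}.$$
Choose $\beta$ strictly between $\operatorname{br}(\mathbb T)$ and $1/r$. The last sum is at most a constant times $\sum_{v\in\Pi}\beta^{-|v|}$, whose infimum over cutsets is zero.

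2) Start from $(\pm1,\infty)$. The signs form the BSC broadcast process with bias $\theta$, in which information survives when $\theta^2\operatorname{br}(\mathbb T)>1$ [14]. The vertices with counter $\infty$ carry the sign of the root, and they form its cluster in percolation with parameter $\delta$. This cluster is infinite with positive probability when $\delta\operatorname{br}(\mathbb T)>1$ [13].

3) Only the case $dr=1$ remains. Take $\Pi$ to be level $n$, and call the resulting root bias $B_n$. By Lemmas 3 and 4,
$$\sigma(B_{n+1})=1-(1-\delta\sigma(B_n))^d .$$
Since $d\delta\le1$, it follows that $\sigma(B_n)\to0$. The same lemmas give
$$0\le J(B_N)\le d\sum_{n<N}\big(\varepsilon\,\sigma(B_n)-\mathbb E[\ell(B_n);\,B_n<1]\big).$$
Dividing by $N$ shows that $\mathbb E[\ell(B_n);B_n<1]\to0$ along a subsequence. Along it, $B_n\to0$ in probability, so $\eta_{\rm KL}(W_n)\le\mathbb EB_n^2\to0$. Monotonicity in $n$ completes the proof. ∎

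**Remark 5.** On the curve $e^\varepsilon=1+2\sqrt\delta$, we have $\eta/r=2/(1+\sqrt\delta)$. The information percolation bound can therefore miss the critical branching number by a factor approaching two. In the example of Remark 1, it gives $3$, while the exact threshold is $4$.

### B. Arbitrary kernels

Let every edge of the $d$-ary tree, $d\ge2$, carry the same kernel $K$. Reveal each state at depth $n$ independently with probability $p$, and let $V_n$ be the channel from the root to this observation. Let $\rho_{\rm KL}$ be the rate of the family $\{K\}$. In the setting of Theorem 3, it equals $\max\{\lambda^2,\lambda_{\rm ess}\}$.

**Theorem 5 (Robust Reconstruction).** If $d\rho_{\rm KL}<1$, then $\eta_{\rm KL}(V_n)\to0$ for all sufficiently small $p$. If $d\rho_{\rm KL}>1$, then $\inf_n\eta_{\rm KL}(V_n)>0$ for every $p>0$.

*Proof.* Put $y_n=\eta_{\rm KL}(V_n)$. We use the erasure comparison of [4], which follows by applying the chain rule one coordinate at a time. It states that if each coordinate of a vector $X$ passes independently through a channel with coefficient $y$, then the output $Y$ satisfies
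$$D_{\rm KL}(P_Y\|Q_Y)\le\mathbb E\,D_{\rm KL}(P_{X_I}\|Q_{X_I}),$$
where $I$ contains each index independently with probability $y$.

Apply this to the states at depth $m$, each observed through $V_n$. Separating the cases $|I|=0$, $|I|=1$ and $|I|\ge2$ gives
$$y_{n+m}\le d^m\eta_{\rm KL}(K^m)\,y_n+d^{2m}y_n^2 .$$
If $d\rho_{\rm KL}<1$, choose $m$ with $q:=d^m\eta_{\rm KL}(K^m)<1$, and take $p<(1-q)d^{-3m}$. For $n<m$ we have $y_n\le d^mp$. By induction, this bound holds for all $n$, and $y_{n+m}\le(q+d^{3m}p)\,y_n$. Hence $y_n\to0$.

For the converse, we use a second-moment argument in the manner of Kesten and Stigum [28]. Let $(X_j)$ be the chain with kernel $K$. For bounded $g$, put $g_j(x)=\mathbb E_x\,g(X_j)$. The statistic
$$Z=\frac1{pd^n}\sum_{v\text{ revealed}}g(X_v)$$
has mean $g_n(x)$. Exposing the tree one level at a time gives
$$\operatorname{Var}_xZ\le\frac{\mathbb E_x\,g(X_n)^2}{pd^n}+\sum_{j=1}^nd^{-j}\operatorname{Var}_x\,g_{n-j}(X_j). \tag{V.1}$$

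If $d\rho_{\rm KL}>1$, Theorem 2 leaves two cases.

- (a) If $d\rho_1^2>1$, put $\gamma=1$ and $\|g\|=\sup g-\inf g$. Choose $a\in(0,\rho_1)$ with $da^2>1$.
- (b) If $d\rho_2>1$, put $\gamma=2$ and $\|g\|=\sup|g|$. Choose $a\in(0,\rho_2)$ with $da>1$.

Fix $n$. Since $\eta_\gamma(K^N)\ge\rho_\gamma^N$, for each $N$ there is an indicator function $\varphi$ with
$$\sup\varphi_N-\gamma\inf\varphi_N\ge\rho_\gamma^N/2 .$$
Let $k\le N$ maximize $a^{-k}\|\varphi_k\|$. Then $a^{-k}\ge(\rho_\gamma/a)^N/2$, so $k\ge n$ once $N$ is large. Take $g=\varphi_{k-n}$, and in case (a) subtract its infimum. With $\Delta=\|g_n\|>0$, the choice of $k$ gives
$$\|g_{n-j}\|\le a^{-j}\Delta\qquad(0\le j\le n).$$

In case (a), the $j$th variance in (V.1) is at most $a^{-2j}\Delta^2$, and $g^2\le a^{-2n}\Delta^2$. In case (b),
$$\mathbb E_x\,g_{n-j}(X_j)^2\le\|g_{n-j}\|\,g_n(x)\le a^{-j}\Delta^2 .$$
In both cases $\operatorname{Var}_xZ\le C\Delta^2$, with $C$ independent of $n$ and $x$.

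We also have $\sup g_n-\inf g_n\ge\Delta/2$. This is immediate in case (a). In case (b) it follows from
$$\sup\varphi_k\ge\sup\varphi_N\ge2\inf\varphi_N\ge2\inf\varphi_k .$$
So there are two root states under which the means of $Z$ differ by some $\Delta'\ge\Delta/3$. Let $p_0,p_1$ be the corresponding densities of the observation. Centering $Z$ at the midpoint of its two means and applying Cauchy–Schwarz,
$$\Delta'^2\le\Big(2C\Delta^2+\frac{\Delta'^2}2\Big)\int\frac{(p_0-p_1)^2}{p_0+p_1}.$$
By (II.3), $y_n\ge1/(36C+1)$. ∎

**Remark 6.** For a finite ergodic chain, Theorem 5 gives the Kesten–Stigum threshold $d\lambda^2=1$, as in [15]. Whenever $\lambda_{\rm ess}>\lambda^2$, the threshold is instead $d\lambda_{\rm ess}=1$.

## VI. Conclusion

We showed that relative entropy contracts along a cascade at the slower of two rates. One is the square of the total variation rate. The other is the common rate of all hockey-stick divergences with $\gamma>1$, which is $\delta$ for private mechanisms and the essential spectral radius for a uniformly ergodic chain. For private mechanisms, we also found the extremal cascade of every length and the broadcasting threshold on every tree. The critical case on irregular trees remains open, as does the threshold for networks in which paths merge. It would also be of interest to find the extremal cascade when the privacy parameters vary arbitrarily between steps.
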